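# Correlation functions of resonances with prescribed widths in quantum chaotic scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the local statistics of the eigenvalues of $H+i\Gamma$, with $H$ an $N\times N$ GUE matrix, when all their imaginary parts (the resonance widths) are given. The only assumption is that the histogram of the widths, in units of $1/N$, converges to a probability law. At every energy inside the band, all correlation functions are then asymptotically determinantal. The kernel is built from the entropic optimal transport between this law and the semicircle, and contains the known few-channel and almost-Hermitian kernels as special cases. If the law has a bounded density and is subsequently stretched, Ginibre statistics appear inside the resonance cloud wherever that density is continuous and positive.

---

The resonances of a chaotic system without time-reversal invariance are commonly modelled by the eigenvalues of $J=H+i\Gamma$ [1,2]. Here $H$ is drawn from the Gaussian Unitary Ensemble (GUE) of large dimension $N$. The fixed matrix $\Gamma\ge0$ describes the coupling to the continuum, and its rank $M$ is the number of open channels. We call the real part of an eigenvalue its position and the imaginary part its width. The widths of main interest are comparable with the level spacing, which is of order $1/N$.

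Much is known in this regime. (i) Fyodorov and Khoruzhenko [3] derived the joint law of all resonances and showed that, for fixed $M$, the limiting correlation functions are determinantal. (ii) A similar kernel describes a small Gaussian $\Gamma$ [4], and its universality has since been proved in several settings [5]. (iii) A formula for more general $\Gamma$ is discussed in [6]. Kernels of the same shape also arise for a Coulomb gas in a potential depending on one coordinate [7].

All these results average over the widths. The joint law of [3], however, has a feature that seems to have gone unused: $\Gamma$ enters it only through a factor depending on the widths. This suggests a question. Suppose that we are told the widths, but neither the couplings nor the number of channels. What can be said about the resonance pattern? The given widths may be extremely atypical, so averaged results do not answer this. Nor do orthogonal polynomials apply directly, since each resonance is now confined to its own horizontal line.

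The aim of this paper is to answer the question for every limiting histogram of widths. We first pass from positions to conjugate momenta, where the widths produce a random matching. We then write each correlation function as an average of a determinant times a ratio of norms. The Pauli principle evaluates the ratio, and a count of dimensions evaluates the determinant. Finally, we derive Ginibre statistics for broad histograms.

Let $H$ have density proportional to $\exp(-\frac N2\operatorname{tr}H^2)$, and write the eigenvalues of $J$, in random order, as $z_j=x_j+it_j/N$. By [3] their law is
$$
\text{const}\cdot|\Psi(z)|^2\,dx\,Q_\Gamma(dt),\qquad \Psi(z)=e^{-\frac N4\sum_j z_j^2}\prod_{j<k}(z_j-z_k), \tag{1}
$$
where $Q_\Gamma$ is the law of the diagonal of $NU^\dagger\Gamma U$ for a Haar unitary $U$. Adding a scalar to $\Gamma$ extends (1) to all Hermitian $\Gamma$. Given the widths, the positions therefore have the density
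$$
Z^{-1}|\Psi(x+it/N)|^2, \tag{2}
$$
whatever $\Gamma$ is. We study (2) for arbitrary real $t_1,\dots,t_N$, which may depend on $N$. Let $\rho_n(x_1,\dots,x_n)$ be its marginal density in the first $n$ variables. The labelling is arbitrary, so these can be any $n$ resonances.

Put $\sigma(p)=\frac1{2\pi}\sqrt{(4-p^2)_+}$, and use the same letter for the semicircle law. For a probability law $\nu$ on $\mathbb R$ consider the equations
$$
\frac1{F(t)}=\int e^{-pt}G(p)\,\sigma(dp)\quad(t\in\mathbb R),\qquad
\frac1{G(p)}=\int e^{-pt}F(t)\,\nu(dt)\quad(|p|<2). \tag{3}
$$
This is the Schrödinger system of entropic optimal transport [8]. As recalled below, it has a positive solution, unique up to $(F,G)\to(cF,G/c)$. For $|E|<2$, $\zeta=\xi+it$ and $\zeta'=\xi'+it'$ define
$$
K_E(\zeta,\zeta')=\frac{\sqrt{F(t)F(t')}}{4\pi}\int_{-b}^{b}G(p)\,e^{ip(\zeta-\bar\zeta')/2}\,dp,\qquad b=\sqrt{4-E^2}. \tag{4}
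$$

**Theorem 1.** *Suppose that $\nu_N=\frac1N\sum_j\delta_{t_j}$ converges weakly to a probability law $\nu$. Fix $n$ and $E_1,\dots,E_n\in(-2,2)$. Then, uniformly for bounded $\zeta_a=\xi_a+it_a$, $a\le n$,*
$$
\rho_n\Big(E_1+\frac{\xi_1}N,\dots,E_n+\frac{\xi_n}N\Big)
=\det\big[\mathbf 1_{E_a=E_{a'}}K_{E_a}(\zeta_a,\zeta_{a'})\big]_{a,a'=1}^n+o(1). \tag{5}
$$
*In particular, for $|E|<2$ the points $N(z_j-E)$ converge in law to the determinantal process with kernel $K_E$ relative to $d\xi\,\nu(dt)$.*

No moments of $\nu$ are required, and $o(N)$ of the widths may be arbitrarily large. The theorem thus allows for the broad resonances that form at strong coupling [9].

The proof starts with random matchings. Call a law $\Lambda$ on the $(p,t)$ plane a *bridge* if $e^{pt}\Lambda(dp,dt)$ is a product measure. Distances between finite measures will be bounded Lipschitz distances. The next lemma is essentially known [8,10]. We prove the form we need, using Chatterjee's method of exchangeable pairs [11].

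**Lemma 1.** *Any two probability laws $\mu,\nu$ on $\mathbb R$ are the marginals of exactly one bridge $\Lambda$. Given real $p_1,\dots,p_N$ and $t_1,\dots,t_N$, draw a permutation $\tau$ with weight $\prod_je^{-p_{\tau(j)}t_j}$, and put $L=\frac1N\sum_j\delta_{(p_{\tau(j)},t_j)}$. For each neighbourhood $\mathcal U$ of $\Lambda$ there are $\delta,c,C>0$ such that $\mathbb P(L\notin\mathcal U)\le Ce^{-cN}$ whenever the marginals of $L$ are within $\delta$ of $\mu$ and $\nu$.*

*Proof.* Two bridges with the same marginals are related by $\Lambda'=u(p)v(t)\Lambda$ with $u,v>0$. Equality of the marginals gives
$$
\int\big(\arctan u-\arctan(1/v)\big)(uv-1)\,d\Lambda=0 .
$$
The integrand is positive unless $uv=1$, which proves uniqueness.

Take a continuous compactly supported $\psi(p,t,p',t')$ that is odd under $p\leftrightarrow p'$, and put
$$
D_\psi=\iint\psi\,e^{pt+p't'}\,dL\,dL=N^{-2}\sum_{i\ne j}d_{ij}.
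$$
Exchanging $\tau(i)$ and $\tau(j)$ reverses the sign of $d_{ij}$ times the weight of $\tau$. It changes $D_\psi$ into a value $D_\psi^{ij}=D_\psi+O(1/N)$. Hence, for $|\lambda|\le N$,
$$
\big|\mathbb E D_\psi e^{\lambda D_\psi}\big|
=\frac1{2N^2}\Big|\sum_{i\neq j}\mathbb E\,d_{ij}\big(e^{\lambda D_\psi}-e^{\lambda D^{ij}_\psi}\big)\Big|
\le\frac{C|\lambda|}N\,\mathbb Ee^{\lambda D_\psi}.
$$
It follows that $\mathbb Ee^{\lambda D_\psi}\le e^{C\lambda^2/N}$ and $\mathbb P(|D_\psi|>\delta)\le2e^{-cN}$, with $c$ depending only on $\psi$ and $\delta$.

There are therefore sequences of measures $L$ whose marginals tend to $\mu,\nu$ and for which $D_\psi\to0$ on a countable dense family of $\psi$. Every such sequence is tight. For any limit $\Lambda$ the measure $e^{pt+p't'}\Lambda\otimes\Lambda$ is symmetric in $p,p'$, so $\Lambda$ is a bridge. This proves existence. By uniqueness all such sequences have the same limit. Thus $L\in\mathcal U$ is forced by $\delta$-closeness of the marginals together with finitely many inequalities $|D_\psi|\le\delta$. ∎

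For $\mu=\sigma$ the bridge has the form
$$
\Lambda(dp,dt)=F(t)G(p)e^{-pt}\sigma(dp)\,\nu(dt),
$$
and its marginal conditions are (3) almost everywhere. The right-hand sides of (3) are then finite for all $t$, by compact support, and for all $|p|<2$, by convexity. We use them to define $F$ and $G$ at every such point. Note that $G$ is bounded.

We now pass to momenta. Let $\mathcal H$ be the space of functions $P(p)e^{-Np^2/4}$ with $P$ a polynomial of degree less than $N$. The three-term recurrence for Hermite functions gives, in $L^2(\mathbb R)$,
$$
\|p^df\|\le2^d(1+d/N)^{d/2}\|f\|,\qquad f\in\mathcal H. \tag{6}
$$
In particular, for every fixed $c$,
$$
\int_{|p|>R}|f|^2\le(8/R^2)^N\|f\|^2,\qquad \|e^{c|p|}f\|\le C_c\|f\|. \tag{7}
$$
The unitary Fourier transform $\hat f(z)=\sqrt{N/4\pi}\int e^{iNpz/2}f(p)\,dp$ preserves $\mathcal H$. Since $\Psi$ is a Slater determinant of $\mathcal H$, it equals its own transform up to a phase. Plancherel's theorem now gives
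$$
\rho_n=\frac{\int|\hat\Psi(z_1,\dots,z_n;q)|^2\,e^{-\sum_{j>n}q_jt_j}\,dq}{\int|\Psi(p)|^2e^{-p\cdot t}\,dp}, \tag{8}
$$
where only the first $n$ variables are transformed. Denote by $\mathbb Q$ the probability law proportional to $|\Psi(p)|^2e^{-p\cdot t}dp$.

**Lemma 2.** *Let $\Psi_{\mathcal V}$ be a Slater determinant of a subspace $\mathcal V\subset\mathcal H$. Consider the law proportional to $|\Psi_{\mathcal V}(p)|^2e^{-p\cdot t}dp$ on $\mathbb R^{\dim\mathcal V}$, where all $|t_j|\le T$. There is $R=R(T)\geq3$ such that, for each Lipschitz $\varphi\ge0$ and each $\delta>0$, the inequalities*
$$
\max_j|p_j|\le R,\qquad \frac1N\sum_j\varphi(p_j)\le\int\varphi\,d\sigma+\delta
$$
*hold with probability at least $1-e^{-N}$ for large $N$, uniformly in $\mathcal V$ and $t$.*

*Proof.* First let $t=0$. By Andréief's identity, $\mathbb Ee^{\sum\varphi(p_j)}$ is the determinant of the compression to $\mathcal V$ of multiplication by $e^\varphi\ge1$. It therefore increases with $\mathcal V$. For $\mathcal V=\mathcal H$ it is a GUE average, equal to $\exp(N\int\varphi\,d\sigma+o(N))$ by Wigner's theorem and Gaussian concentration [12].

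Taking large multiples of $\varphi$ shows that the second inequality fails with probability smaller than any exponential in $N$. By (7), the first fails with probability at most $N(8/R^2)^N$.

For general $t$, use Cauchy–Schwarz, the inequality $1/\mathbb Ee^{-p\cdot t}\le\mathbb Ee^{p\cdot t}$, and the bound above for multiples of $|p|$. An event of probability $\alpha$ at $t=0$ then has probability at most $e^{C(T)N}\sqrt\alpha$. It remains to take $R$ large. ∎

Choose $T$ larger than $|t_1|,\dots,|t_n|$, such that $\pm T$ are not atoms of $\nu$ and $\varepsilon=\nu(|t|>T)<1$. Call a resonance *narrow* if $|t_j|\le T$. Label the narrow ones $1,\dots,m$, so that $m/N\to1-\varepsilon$, and let $h=(p_{m+1},\dots,p_N)$ be the remaining momenta. For almost every $h$, the function $\Psi(\cdot,h)$ is a Slater determinant of the $m$-dimensional space
$$
\mathcal H^h=\{f\in\mathcal H:\ f\text{ vanishes at every entry of }h\}.
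$$
Thus Lemma 2 applies to $\mathbb Q$ conditioned on $h$.

Apply it to $\varphi$ and $1-\varphi$, where $0\le\varphi\le1$, with an arbitrarily large threshold in place of $T$. This shows that the histogram of all $N$ momenta lies in any given neighbourhood of $\sigma$, except with exponentially small probability. Since $|\Psi|^2$ is symmetric, the momenta are assigned to the widths as in Lemma 1. Writing $\sigma_T=\Lambda(\,\cdot\times[-T,T])$, we conclude that for each $\delta>0$
$$
\mathbb Q\Big\{\operatorname{dist}\Big(\frac1N\sum_{j\le m}\delta_{p_j},\,\sigma_T\Big)>\delta\Big\}\le Ce^{-cN}. \tag{9}
$$

We keep $T$ fixed for now, and constants may depend on it. Put $I=[-R,R]$ and
$$
k(p)=\int_{|t|\le T}e^{-pt}F(t)\,\nu(dt),\qquad \langle f,g\rangle_k=\int_If\bar g\,k\,dp .
$$
By (7), on $\mathcal H$ the resulting norm is equivalent to that of $L^2(\mathbb R)$, uniformly in $N$. Choose a basis $f_1,\dots,f_m$ of $\mathcal H^h$, orthonormal for this product, with $\hat f_l(z_a)=0$ whenever $a\le n<l$. For $0\le r\le n$ define
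$$
\Psi_r=\frac{\det[f_l(p_j)]_{r<l,j\le m}}{\sqrt{(m-r)!}},\qquad
W_r=\operatorname{per}[e^{-p_it_j}]_{r<i,j\le m},\qquad
\Phi_r=(N^rW_r)^{1/2}\Psi_r .
$$
Let $A_r$ be the squared norm of the antisymmetric function $\Phi_r$ in $L^2(I^{m-r})$.

By our choice of basis, only one term survives in the Laplace expansion of the partial transform:
$$
\hat\Psi_0(z_1,\dots,z_n;q)=\sqrt{(m-n)!/m!}\;\det[\hat f_l(z_a)]_{l,a\le n}\,\Psi_n(q).
$$
Insert this in (8) and symmetrize the exponentials over the narrow momenta. Lemma 2 allows us to restrict these momenta to $I$. We obtain
$$
\rho_n=(1+o(1))\,\mathbb E_{\mathbb Q}\Big[\frac{A_n}{A_0}\,\det\big[\mathcal K^h(z_a,z_{a'})\big]\Big],\qquad
\mathcal K^h(z,z')=\frac1N\sum_{l=1}^m\hat f_l(z)\overline{\hat f_l(z')}. \tag{10}
$$

We evaluate the ratio in (10) by removing one resonance at a time. For $1\le r\le n$, expand $W_{r-1}(p,q)$ along the row of its first variable $p$. If $p$ is matched with a column $j>r$, reassign the partner of column $r$ to column $j$. This gives
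$$
W_{r-1}(p,q)=NW_r(q)\,k_q(p),\qquad
k_q(p)=\frac{e^{-pt_r}}N+\mathbb E_\tau\frac1N\sum_{j=r+1}^me^{-pt_j+q_{\tau(j)}(t_j-t_r)}, \tag{11}
$$
where $\tau$ is the random matching of $q$ with $t_{r+1},\dots,t_m$. For $q\in I^{m-r}$, the functions $k_q$, $1/k_q$ and $k_q'$ are uniformly bounded on $I$.

The restriction of $\Lambda$ to $|t|\le T$ is, after normalization, again a bridge. So if $\frac1N\sum\delta_{q_j}\to\sigma_T$, Lemma 1 shows that $k_q$ approaches
$$
\int_{|t|\le T}e^{-pt+p'(t-t_r)}\,\Lambda(dp',dt)=\frac{k(p)}{F(t_r)}
$$
in $C^1(I)$. Put $u_q=(F(t_r)k_q-k)/\sqrt{k_q}$. Given $\delta>0$, there is thus $\delta'>0$ such that, for large $N$, $\|u_q\|_{C^1}\le\delta$ whenever $\frac1N\sum\delta_{q_j}$ is within $\delta'$ of $\sigma_T$. Call such $q$ *regular*.

For a function $u$ of $p$, possibly depending on $q$, define
$$
\mathsf a[u](q)=\sqrt{m-r+1}\int_I\overline{f_r(p)}\,u(p)\,\Phi_{r-1}(p,q)\,dp .
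$$
Orthonormality of the $f_l$ gives $\Phi_r=\mathsf a[k/\sqrt{k_q}\,]$. Expanding one factor $\Psi_{r-1}$ in $A_{r-1}$ along $f_r$ gives $A_{r-1}=\langle\mathsf a[\sqrt{k_q}\,],\Phi_r\rangle$. Therefore
$$
F(t_r)A_{r-1}-A_r=\langle\mathsf a[u_q],\Phi_r\rangle . \tag{12}
$$

Estimating $\mathsf a$ by Cauchy–Schwarz would lose a factor $\sqrt N$. The Pauli principle avoids this loss. If $u$ does not depend on $q$, then $\mathsf a[u]$ is the image of $\Phi_{r-1}$ under a fermionic annihilation operator, so that $\|\mathsf a[u]\|\le\|f_ru\|_{L^2(I)}\sqrt{A_{r-1}}$. If $u$ depends on $q$, write
$$
u(p)=u(-R)+\int_Iu'(v)\mathbf 1_{p>v}\,dv
$$
and apply this bound to $1$ and to each $\mathbf 1_{p>v}$. Minkowski's inequality yields
$$
\|\mathsf a[u]\|\le C\sqrt{A_{r-1}}\;\sup_q\|u\|_{C^1(I)} . \tag{13}
$$

In particular $A_r\le CA_{r-1}$ for all $h$. Applying (13) separately to regular and irregular $q$ in (12), we get
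$$
|F(t_r)A_{r-1}-A_r|\le C\delta A_0+C\sqrt{A_0}\,\|\Phi_r\mathbf 1_{\rm irregular}\| .
$$
For the last term Cauchy–Schwarz is enough. It gives
$$
|\Phi_r(q)|^2\le(CN)^r\int_{I^r}|\Phi_0(p_1,\dots,p_r,q)|^2\,dp .
$$
By (9) and Markov's inequality, $\|\Phi_r\mathbf 1_{\rm irregular}\|^2/A_0$ is then exponentially small, outside a set of $h$ of vanishing probability. Since $\delta$ is arbitrary, we have proved that $A_n/A_0$ is bounded and
$$
A_n/A_0-F(t_1)\cdots F(t_n)\to0\quad\text{in }\mathbb Q\text{-probability}. \tag{14}
$$

It remains to find $\mathcal K^h$. In the spirit of Lubinsky [13], we compare it with a known reproducing kernel. Write $g_E(p)=e^{-iNEp/2}g(p)$. For $0\le\theta<1$ let $\mathcal H_\theta\subset\mathcal H$ correspond to degrees below $N-\lceil\theta N\rceil$, and let $P_\theta$ be the projection onto it in $L^2(\mathbb R)$.

If $E^2<4(1-\theta)$, the rescaled Hermite kernel $N^{-1}P_\theta(E+\xi/N,E+\xi'/N)$ converges locally uniformly to the sine kernel of density $\sqrt{4(1-\theta)-E^2}/2\pi$ [12]. Weak convergence of projections to a projection is strong convergence, and $P_\theta$ commutes with the Fourier transform. Hence
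$$
\big\|P_\theta\,g_E-\mathbf 1_{\{E^2+p^2<4(1-\theta)\}}\,g_E\big\|\to0,\qquad g\in L^2(\mathbb R). \tag{15}
$$

Let $\Pi^h$ be the projection onto $\mathcal H^h$ in $L^2(I,k\,dp)$, and let $b=\sqrt{4-E^2}$. If $g$ vanishes on $[-b,b]$, then (15) gives, uniformly in $h$,
$$
\|\Pi^hg_E\|_k\le C\|P_0(kg)_E\|\to0 . \tag{16}
$$

Next let $g$ be bounded and supported in $[-b',b']$, where $b'<b$. Choose $\theta>0$ and $0<\eta<\theta/4$, independently of $T$, with $b'^2+(|E|+\eta)^2<4(1-\theta)$. We claim that
$$
\limsup_{N\to\infty}\,\sup_h\|g_E-\Pi^hg_E\|_k^2\le\frac{2\pi\varepsilon}{\eta}\,\sup_p|g|^2k . \tag{17}
$$

To see this, note that by (15) the distance from $g_{E+v}$ to $\mathcal H_\theta$ tends to zero for each $|v|\le\eta$. The orthogonal complement of $\mathcal H_\theta\cap\mathcal H^h$ in $\mathcal H_\theta$ has dimension at most $N-m$. For each unit vector $f$ in it, Plancherel's theorem gives
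$$
\int_{\mathbb R}|\langle g_{E+v},f\rangle_k|^2\,dv\le\frac{4\pi}N\sup_p|g|^2k .
$$
Sum over an orthonormal basis and average over $|v|\le\eta$. For some such $v$, the projection $f$ of $g_{E+v}$ onto $\mathcal H_\theta\cap\mathcal H^h$ then has squared distance from $g_{E+v}$ at most the right-hand side of (17) plus $o(1)$, uniformly in $h$.

The function $e^{iNvp/2}f$ is equally close to $g_E$. Replace its exponential factor by the first $d=\lceil\theta N\rceil$ terms of the Taylor series. The result still vanishes on $h$ and has degree below $N$, so it belongs to $\mathcal H^h$. By (6) the error is at most
$$
\frac{(N\eta/2)^d}{d!}\|p^df\|\le\big(\sqrt2\,e\eta/\theta\big)^d\|f\|\to0 .
$$
This proves (17).

Now put $e_\zeta(p)=e^{-ip\bar\zeta/2}/(\sqrt{4\pi}\,k(p))$ on $I$. For bounded $\zeta$ these functions form a precompact family. By (7), for $z=E+\zeta/N$ and $f\in\mathcal H$,
$$
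N^{-1/2}\hat f(z)=\langle f,(e_\zeta)_E\rangle_k+o(1)\|f\|_k .
$$
Consequently, for $z'=E'+\zeta'/N$,
$$
\mathcal K^h(z,z')=\langle(e_{\zeta'})_{E'},\Pi^h(e_\zeta)_E\rangle_k+o(1),
$$
and this is bounded uniformly in $h$. The projection may be applied to both vectors, and by (16) we may first cut each of them to its own interval $[-b,b]$.

On $[-2,2]$ the function $|e_\zeta|^2k$ is bounded uniformly in large $T$, because $k$ increases with $T$. Apply (17) to $e_\zeta\mathbf 1_{|p|\le b'}$, and bound the part with $b'<|p|\le b$ by its norm. We find
$$
\limsup_{N\to\infty}\sup_h\Big|\mathcal K^h(z,z')-\frac1{4\pi}\int_{p^2<4-\max(E^2,E'^2)}\frac{e^{iNp(z-\bar z')/2}}{k(p)}\,dp\Big|
\le C\big(\sqrt{\varepsilon/\eta}+\sqrt{b-b'}\big), \tag{18}
$$
where now $C$ is independent of $T$. If $E\ne E'$, the integral tends to zero by the Riemann–Lebesgue lemma.

Insert (14) and (18) in (10). Then let $T\to\infty$, so that $\varepsilon\to0$ and $1/k$ decreases to $G$, and finally let $b'\to b$. This gives (5). Summing (5) over the choices of $n$ resonances shows that the factorial moment measures of the points $N(z_j-E)$ converge to $\det[K_E]\prod d\xi_a\,\nu(dt_a)$. By Hadamard's inequality these determine the limiting law. Theorem 1 is proved. ∎

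Let us return to the matrices $J$. For $\Gamma\ge0$ the $t_j$ are nonnegative and have mean $\operatorname{tr}\Gamma$. If this trace is bounded, as in [3], all possible histograms lie in a compact set. A diagonal argument applied to Theorem 1 shows that the determinant in (5) is jointly continuous in $\nu$ and the $\zeta_a$. Hence, *for $\Gamma\ge0$ of bounded trace and bounded $\zeta_a$, formula (5) holds uniformly over all possible configurations of widths, with the kernel computed from the observed histogram $\nu_N$.*

For arbitrary Hermitian $\Gamma$ we may also condition on any events of positive probability that depend only on the widths, however rare they are. If $\nu_N\to\nu$ in conditional probability, the resonances converge in law to the process (4).

The system (3) is easy to solve in reverse. Take any nonzero positive measure $B$ whose Laplace transform is finite on $(-2,2)$, and set
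$$
\frac1{G(p)}=\int e^{-pt}B(dt),\qquad \nu(dt)=B(dt)\int e^{-pt}G(p)\,\sigma(dp).
$$
Then $F\nu=B$. By Lemma 1, every probability law $\nu$ arises from such a $B$, unique up to a factor.

If $B$ is the convolution of the densities $e^{-2g_ct}\mathbf 1_{t>0}$, with $g_1,\dots,g_M\ge1$, then $G(p)=\prod_c(2g_c+p)$. Up to conventions this gives the kernel of [3], whose two ingredients are thus the potentials of a transport problem. A Gaussian $B$ gives the kernel of [4]. If $B$ has two atoms, the resonances on each of the two lines have a sine kernel weighted by a Fermi function of $p$.

For one channel of strength $\gamma$, the law $Q_\Gamma$ is uniform on the simplex $t_j\ge0$, $\sum t_j=N\gamma$. Every $\nu$ on $[0,\infty)$ with mean at most $\gamma$ is then attainable, the excess width being given to a single resonance. So a one-channel system with large enough $\gamma$, conditioned to have the width histogram of an $M$-channel system, acquires all the local resonance statistics of that system.

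The global histogram also fixes the widths seen at each energy. By (3) and (4),
$$
\int e^{\lambda t}K_E(it,it)\,\nu(dt)=\frac1{4\pi}\int_{-b}^b\frac{G(p)}{G(p-\lambda)}\,dp<\infty,\qquad|\lambda|<2-b .
$$
At every $E\ne0$ in the band the local widths therefore have exponentially decaying tails, however heavy the tails of $\nu$ may be.

We finally consider strongly overlapping resonances. For many equivalent channels, a Ginibre kernel [14] with varying density was found in [3], where it was suggested to hold much more generally. It does hold for broad histograms of essentially any shape.

**Theorem 2.** *Let $w$ be a bounded probability density, continuous and positive at $y_0$, and take $\nu(dt)=s^{-1}w(t/s)\,dt$. Define $p_0\in(-2,2)$ and $\ell>0$ by*
$$
\int_{-2}^{p_0}\sigma(p)\,dp=\int_{y_0}^\infty w(y)\,dy,\qquad \ell^2=\frac{w(y_0)}{s\,\sigma(p_0)} .
$$
*View the process (4) in the coordinate $\omega=\ell(\zeta-isy_0)$, and let $s\to\infty$. If $E^2+p_0^2<4$, its correlation functions converge pointwise to those of the Ginibre kernel*
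$$
\frac1{4\pi}\exp\Big(\frac{\omega\bar\omega'}4-\frac{|\omega|^2+|\omega'|^2}8\Big). \tag{19}
$$
*If $E^2+p_0^2>4$, they converge to zero.*

*Proof.* Put $p=p_0+\ell u$ and $t=sy_0-v/\ell$, and define
$$
\kappa_s(u,v)=\ell\sigma(p_0)F(t)G(p)e^{-pt},\qquad \alpha_s(u)=\frac{\sigma(p)}{\sigma(p_0)},\qquad \beta_s(v)=\frac{w(t/s)}{w(y_0)} .
$$
Then $\kappa_s=e^{uv-\phi_s(u)-\psi_s(v)}$ with convex $\phi_s,\psi_s$, and (3) reads
$$
\int\kappa_s\alpha_s\,du=\int\kappa_s\beta_s\,dv=1 .
$$
The functions $\alpha_s,\beta_s$ are bounded by a constant $C_0$ and tend to $1$ locally uniformly. By the choice of $p_0$ they have equal integrals over the negative half-line.

Let $\mathbb P_v=\kappa_s(u,v)\alpha_s(u)\,du$, with median $\mu(v)$. Since $\mathbb P_{v\mp d}$ is proportional to $e^{\mp du}\mathbb P_v$, for $d,r>0$ we have
$$
\mathbb P_{v-d}(u>\mu(v)+r)\le e^{-dr},\qquad \mathbb P_{v+d}(u<\mu(v)-r)\le e^{-dr}. \tag{20}
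$$
Take $r=1$ in the first bound and integrate over $d$ against $\beta_s(v-d)$. The measure $\kappa_s\alpha_s\beta_s\,du\,dv$ has marginal densities $\alpha_s,\beta_s$, so we get
$$
\int_0^v\beta_s-\int_0^{\mu(v)+1}\alpha_s\le C_0 .
$$
This and its mirror image give $|\mu(v)-v|\le C_0+2$ for each $v$ and all large $s$. Using (20) again, at $v\pm1$ with $d=1$, we find
$$
\mathbb P_v(|u-v|>C_0+3+r)\le2e^{-r}. \tag{21}
$$
The same holds with the roles of $u$ and $v$ exchanged.

The increasing functions $\phi_s',\psi_s'$ are the means of these conditional laws, so they are locally bounded as $s\to\infty$. Normalization and (21) then bound $\kappa_s(0,0)$ above and below. Along subsequences, $\kappa_s$ therefore converges locally uniformly to some $\kappa=e^{uv-\phi(u)-\psi(v)}$. By (21), $\kappa$ is a probability density in each variable, with uniformly exponential tails in $|u-v|$. In particular $\phi$ and $\psi$ are smooth.

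The functions $g_1(u)=u-\phi'(u)$ and $g_2(v)=\psi'(v)-v$ are bounded. The identities $\int\partial_u\kappa\,du=\int\partial_v\kappa\,dv=0$ give
$$
\int\kappa\,g_1\,du=g_2(v),\qquad\int\kappa\,g_2\,dv=g_1(u).
$$
Hence, with $\chi(u)=(1-|u|/L)_+$,
$$
\iint\kappa\,\big[g_1(u)\chi(u)-g_2(v)\chi(v)\big]^2=\iint\kappa\,g_1(u)g_2(v)\big[\chi(u)-\chi(v)\big]^2=O(1/L).
$$
Letting $L\to\infty$ shows that $g_1$ and $g_2$ equal the same constant $c$. Thus $\kappa=(2\pi)^{-1/2}e^{-(u-v-c)^2/2}$.

Write $\omega=X-iv$. Relative to $\beta_s(v)\,dX\,dv$, and up to phases that cancel in determinants, the kernel (4) equals
$$
\frac1{4\pi}\int_{|p_0+\ell u|<b}\sqrt{\kappa_s(u,v)\kappa_s(u,v')}\;e^{iu(X-X')/2}\,du .
$$
Log-concavity in $u$ and local uniform convergence provide an exponentially decaying majorant. If $|p_0|>b$, the limit is zero. If $|p_0|<b$, it is
$$
\frac1{4\pi}\,e^{-|\omega-\omega'|^2/8}\,e^{i(v+v'+2c)(X-X')/4}.
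$$
This has the same determinants as (19) for every $c$, so all subsequences give the same answer. ∎

To summarize, when the widths of $H+i\Gamma$ have a limiting histogram on the scale $1/N$, that histogram alone determines the local resonance statistics throughout the interior of the band. The statistics are determinantal whether or not the widths are typical, and the kernel is obtained by solving (3). Under the hypotheses of Theorem 2, Ginibre statistics follow in a second limit, taken after $N\to\infty$. The band edges and systems with time-reversal invariance are not treated here.

---

[1] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[2] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[3] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999); cond-mat/9903043.

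[4] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997).

[5] G. Akemann, M. Cikovic and M. Venker, Commun. Math. Phys. **362**, 1111 (2018); M. Osman, *Universality for weakly non-Hermitian matrices: bulk limit*, arXiv:2310.15001.

[6] Y. V. Fyodorov, M. Titov and H.-J. Sommers, Phys. Rev. E **58**, R1195 (1998); Y. V. Fyodorov and H.-J. Sommers, J. Phys. A **36**, 3303 (2003).

[7] A. Alastuey and J. L. Lebowitz, J. Physique **45**, 1859 (1984).

[8] A. Beurling, Ann. of Math. **72**, 189 (1960); P. Ghosal, M. Nutz and E. Bernton, J. Funct. Anal. **283**, 109622 (2022). The latter treats bridges without moment assumptions, through their invariance under exchanges.

[9] Y. V. Fyodorov, B. A. Khoruzhenko and M. Poplavskyi, *Extreme eigenvalues and the emerging outlier in rank-one non-Hermitian deformations of the Gaussian Unitary Ensemble*, arXiv:2211.00180.

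[10] J. Trashorras, J. Theoret. Probab. **21**, 397 (2008); S. Mukherjee, Ann. Statist. **44**, 853 (2016); Z. Harchaoui, L. Liu and S. Pal, *Asymptotics of discrete Schrödinger bridges via chaos decomposition*, Bernoulli **30** (2024).

[11] S. Chatterjee, Probab. Theory Related Fields **138**, 305 (2007).

[12] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, 2011); G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).

[13] D. S. Lubinsky, Ann. of Math. **170**, 915 (2009).

[14] J. Ginibre, J. Math. Phys. **6**, 440 (1965).
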